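# ESTIMATION OF NUMBER OF COMMUNITIES FROM A VANISHING FRACTION OF A SPARSE NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Standard estimators of the number of communities $K$ read the entire network. We determine how much of it must be read when $K=N^{\kappa+o(1)}$ grows polynomially with the number of nodes $N$. The network is an assortative stochastic block model with bounded or polylogarithmic mean degree $d$ and signal eigenvalue $\mu$. One query reveals the neighbors of one node. We find an explicit exponent $\alpha<1$, with four phases, at which the problem has an all-or-nothing transition. With $N^{\alpha+o(1)}$ queries, a procedure that knows no model parameter achieves $\hat K/K\to1$. With $N^{\alpha-\varepsilon}$ queries, no algorithm can distinguish the network from one without communities, even with adaptivity and unlimited computation. In particular, $K$ can be estimated from polynomially fewer queries than the average community has nodes if and only if $\mu>\sqrt d$. The lower bound rests on a fractional moment inequality for adaptively collected data.

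## 1 INTRODUCTION

The number of communities is one of the first quantities needed in the analysis of a network. Large networks are often accessible only by crawling, and their number of communities appears to grow as a power of their size (Vazquez (2026)). *This paper asks how large a crawl must be before that number can be estimated.*

When the whole network is observed, Saade et al. (2014) proposed counting the negative eigenvalues of the Bethe Hessian. Le & Levina (2015) proved consistency for $d\gg\log N$. Our starting point, *Estimation of Number of Communities in Assortative Sparse Networks* (cited as ENC; see also Hwang et al. (2023)), treats $1\ll d\ll\log N$. It gives a sufficient signal threshold involving the smallest community size, and it asks for lower bounds that would establish a true threshold. For fixed $K$ and $d$, Stephan & Zhu (2025) and Dong & McKenzie (2026) have since shown that the Bethe Hessian counts the signal eigenvalues above the Kesten–Stigum value $\sqrt d$. With many communities the role of this value is less clear, since efficient recovery is possible below it when $K\gg\sqrt N$ (Chin et al. (2025)).

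Partial observation has mainly been studied in property testing. Goldreich & Ron (2002) proved an $\Omega(\sqrt N)$ query bound for testing expansion. Czumaj et al. (2015), Chiplunkar et al. (2018) and Kapralov et al. (2026) used collisions of random walks to test or recover cluster structure when few edges leave each cluster. The closest lower bound we know is that of Chiplunkar et al. (2018), who showed by Fourier analysis that noise of level $\epsilon$ forces $N^{1/2+\Omega(\epsilon)}$ adaptive queries. *These results do not identify the exponent, and their algorithms do not cover weak communities.* A recent preprint of Wan & Xu (2026) also concerns noise and the birthday scale; we have not compared its statements with ours.

**Our contribution.** We determine the query exponent for every polynomial growth rate of $K$ and every signal strength.

- We prove an unconditional lower bound against all adaptive algorithms. It remains sharp beyond $\sqrt N$ queries, where the observed graph can contain polynomially many cycles.
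- We give a procedure without tuning parameters that matches the bound and decides for itself when to stop.
- We show that $\mu=\sqrt d$ is an exact threshold for every $\kappa\in(0,1)$. Above it, and only above it, the communities can be counted at polynomially less cost than reading one of them.

The setting is described in §2, the results in §3 and the estimator in §4. Open questions are in §5. All proofs are in the Supplement.

## 2 PRELIMINARIES

### 2.1 NOTATION

The adjacency matrix is $\mathbf A$. We identify a graph $H$ with its edge set. Its cycle rank (edges minus nodes plus components) is $\operatorname{cyc}(H)$, and it is *leafless* if it has no node of degree one. Paths are self-avoiding and oriented, and may have length zero.

We write $x\lesssim y$ if $x\le(\log N)^Cy$ for a constant $C$ and all large $N$. "With high probability" (w.h.p.) means with probability tending to one. Throughout, $\Lambda:=\exp(\sqrt{\log N})$.

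### 2.2 THE STOCHASTIC BLOCK MODEL

Labels $z_1,\dots,z_N\in[K]$ are independent with law $\pi$. Given the labels, edges are independent with probabilities

$$B_{ab}=\frac{d-\mu}{N}+\frac{\mu}{N\pi_a}\mathbf 1\{a=b\}.\tag{2.1}$$

For constants $\kappa\in(0,1)$, $\gamma\in(-\infty,1)$, $d_0>1$ and $C_0\ge1$, we assume

$$K=N^{\kappa+o(1)},\qquad \min_a\pi_a\ge\frac1{C_0K},\qquad d_0\le d\lesssim1,\qquad \mu=d^{\gamma}.\tag{2.2}$$

This includes every fixed pair $d>1$, $0<\mu<d$. The model is assortative, and $N\mathbf B\operatorname{Diag}(\pi)$ has eigenvalues $d,\mu,\dots,\mu$. Uniform $\pi$ gives Simulation Setting (1) of ENC, where the threshold of ENC reads $\mu>2\sqrt{d-1}+o(1)$.

Put $p=d/N$, $\theta=\mu/d$ and $\Delta(a,b)=\mathbf 1\{a=b\}/\pi_a-1$, so that $B_{ab}=p(1+\theta\Delta(a,b))$. The kernel $\Delta$ is the orthogonal projection of $L^2(\pi)$ onto the mean-zero functions. Its trace is $K-1$, and $|\Delta|\le C_0K$.

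We write $\mathbb P_1$ for this model and $\mathbb P_0$ for the Erdős–Rényi model $G(N,p)$.

### 2.3 THE QUERY MODEL

An algorithm knows $N$. A *query* names any node and returns all its neighbors. Each query may depend on earlier answers and on private randomness. The *transcript* is the list of queries and answers.

**Problem Definition**: How many queries are necessary and sufficient for an estimator with $\hat K/K\to1$ in probability?

## 3 THEORETICAL RESULTS

Table 3.1 defines the exponent $\alpha=\alpha(\kappa,\gamma)$, together with two numbers $t$ and $\nu$ used in the proofs.

Table 3.1: The four phases

| Phase | Range | $\alpha$ | $t$ | $\nu$ |
|---|---|---|---|---|
| I | $\gamma\le\frac12$ | $1-\kappa$ | $0$ | $1$ |
| II | $\gamma>\frac12,\ \kappa\ge1-\gamma$ | $\dfrac{1-\kappa}{2\gamma}$ | $\alpha$ | $1$ |
| III | $\frac12<\gamma\le\frac34,\ \kappa<1-\gamma$ | $1-\dfrac{\kappa}{2-2\gamma}$ | $1-\alpha$ | $\dfrac1{2-2\gamma}$ |
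| IV | $\gamma>\frac34,\ \kappa<1-\gamma$ | $\dfrac{1-2\kappa}{4\gamma-2}$ | $\alpha$ | $2$ |

**Theorem 3.1.** *(Main Result) Assume (2.2).*

*(i) Under $\mathbb P_1$, Procedure 4.1 makes at most $N^{\alpha+o(1)}$ queries w.h.p., and $\hat K/K\to1$ in probability.*

*(ii) Fix $\beta<\alpha$. For any algorithm making at most $N^\beta$ queries, the total variation distance between the laws of its transcript under $\mathbb P_1$ and $\mathbb P_0$ tends to zero.*

*Sketch of the Proof.* Explore to depth $j$ around $M$ nodes, at cost about $Md^j$. At each of these nodes, the expected count of cycles of length $2j+1$ is a background plus a signal, given respectively by

$$D_j=\frac{d^{2j+1}}N,\qquad S_j=\frac{(K-1)\mu^{2j+1}}N.\tag{3.1}$$

The signal can be measured once $M$, $MS_j$ and $MS_j^2/D_j$ are all large. Two consecutive depths then determine $\mu$ and $K$. With $d^j\approx N^t$, the three requirements give the cost exponent

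$$\max\{t,\ 1-\kappa-(2\gamma-1)t,\ 1-2\kappa-(4\gamma-3)t\}=\alpha.\tag{3.2}$$

For (ii), a second moment calculation meets two obstacles: the algorithm chooses its data, and rare short cycles inflate the likelihood ratio. Lemma S.1 handles both. For any $\nu\in[1,2]$, it bounds the likelihood ratio by a percolation on the observed graph, in which edges are kept with probability about $\theta^\nu$ and each independent cycle has weight about $K^\nu$. A supermartingale removes the cycle weights. An Ising model inequality and a path count then control the percolation clusters. For the $\nu$ in the table, this works up to the exponent

$$\frac{1-\nu\kappa}{\max\{1,\ 2-2\nu(1-\gamma)\}}=\alpha.\tag{3.3}$$

Identities (3.2) and (3.3) follow by substitution from the table. For (3.2), note that the third entry minus the second is $2(1-\gamma)t-\kappa$. This is nonpositive in phases I and II, zero in III and positive in IV. ∎

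*Remark* (Theorem 3.1). Part (ii) applies to both $K$ and $2K$ equally likely communities with the same $d$ and $\mu$. Hence no estimator using $N^\beta$ queries is consistent in ratio for both models, even if it knows $d$ and $\mu$.

**Corollary 3.2.** *For fixed $d$ and $\mu$, consistent estimation in ratio over the models (2.2) is possible with $(N/K)^{1-c}$ queries for some $c>0$ if and only if $\mu>\sqrt d$.*

This holds because $\alpha<1-\kappa$ exactly when $\gamma>1/2$. For example, with $K\approx\sqrt N$ and $d=16$, the cost is $N^{1/3+o(1)}$ for $\mu=8$, and $N^{1/2+o(1)}$ for every $\mu\le4$.

## 4 EMPIRICAL METHODS

Cycle counts were used to estimate block model parameters from the full network by Mossel et al. (2015), and centered cycles appear in Banerjee (2018). We center only one edge, so that the statistic can be computed from a crawl.

A *ring* of depth $j$ at $x$ is a sequence of distinct nodes $(x_{-j},\dots,x_j)$ with $x_0=x$. We view it as a cycle with *closing edge* $\{x_{-j},x_j\}$. Define

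$$Y_j(x;p)=\sum_{\text{rings at }x}\big(A_{x_{-j}x_j}-p\big)\prod_{i=-j}^{j-1}A_{x_ix_{i+1}},\qquad \bar Y_{j,M}(p)=\frac1M\sum_{x=1}^MY_j(x;p).$$

Querying the nodes within distance $j$ of $x$ determines $Y_j(x;p)$.

---

**Procedure 4.1** $K$-ESTIMATION BY CRAWLING

**Input:** $N$ and query access. **Output:** $\hat K$.

For each power of two $Q\in[\Lambda^3,N]$, in increasing order:

1. Query nodes $1,\dots,Q$, and let $\hat d$ be their mean degree. If $\hat d\le1$, go to the next $Q$.
2. For each $j\ge1$ with $\hat d^{\,j+1}\le Q/\Lambda^2$:
   - Let $M$ be the largest power of two not exceeding $Q/\hat d^{\,j+1}$.
   - Compute $y=\bar Y_{j,M}(\hat d/N)$ and $y'=\bar Y_{j+1,M}(\hat d/N)$.
   - If $y'>0$ and $y\ge\Lambda\big(1/M+\sqrt{\hat d^{\,2j+1}/(NM)}\big)$, return $\hat K=1+Ny\,(y/y')^{j+1/2}$.

If the loop ends, return $\hat K=1$.

---

*Remark* (4.1). The procedure is plain snowball sampling. By Theorem 3.1, no other crawling strategy improves its exponent.

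## 5 DISCUSSION

We have established matching upper and lower bounds for estimating a polynomially large number of communities from a crawl. The bounds are asymptotic, and they match up to a factor $N^{o(1)}$. They concern consistency in ratio, in a model whose communities share one signal eigenvalue. The number of queries needed for $\hat K=K$ exactly remains open, as does the case of communities with different strengths.

## SUPPLEMENT

### S.1 A MOMENT INEQUALITY FOR ADAPTIVE READING

Let $(A_e)$ be finitely many independent Bernoulli($p$) variables. A deterministic algorithm reads them one at a time, adaptively, and stops having read a set $\mathcal R$. For a constant $\Gamma$, put

$$\xi_e=\frac{A_e-p}{1-p},\qquad w_e=A_e+\Gamma p(1-A_e).$$

Let $\xi_H$ and $w_H$ denote products over $e\in H$.

**Lemma S.1.** *Let $\nu\in[1,2]$, let $k\ge4$ be even, and put $m=k/\nu$ and $\varphi(x,T)=x^k/T^{m-1}$, with $\varphi(0,0)=0$. There is $\Gamma=\Gamma(k,\nu)$ such that the following holds for $p\le1/\Gamma$. If $c(H)\in\mathbb R$ and $b(H)\ge0$, with $b(H)>0$ whenever $c(H)\ne0$, then*

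$$\mathbb E\,\varphi\Big(\sum_{H\subseteq\mathcal R}c(H)\xi_H,\ \sum_{H\subseteq\mathcal R}b(H)w_H\Big)\le\sum_H(4p)^{|H|}\varphi\big(c(H),b(H)\big).$$

*Proof.* As in the proof of hypercontractivity (Bonami (1970)), we begin with one variable. With $p'=p/(1-p)$ and $x'=x-p'y$, we claim

$$p\,\varphi(x+y,S+U)+(1-p)\,\varphi(x',S+\Gamma pU)\le\varphi(x,S)+4p\,\varphi(y,U).\tag{S.1}$$

Here $S,U\ge0$, with $x=0$ if $S=0$ and $y=0$ if $U=0$. The case $U=0$ is trivial, and the case $S=0$ follows by a limit. By scaling, take $S=1$ and $U=r>0$, and write $v=y^k/r^{m-1}$. Young's inequality gives $C=C(k)$ with

$$(x+y)^k\le x^k+kx^{k-1}y+Cx^{k-2}y^2+2y^k,\qquad (x+y)^k\le Cx^k+2y^k.$$

We take $\Gamma$ large, so $p$ is small.

*Case $r\le1$.* Drop the first denominator. For the second term use $(1+\Gamma pr)^{1-m}\le1-\Gamma pr/2$ and $x'^k\ge2^{1-k}x^k-p'^ky^k$. Expand $(x+y)^k$ and $x'^k$ by the first inequality above. The linear terms cancel, so the left side of (S.1) is at most

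$$x^k+2Cp\,x^{k-2}y^2+3p\,y^k-2^{-k-1}\Gamma pr\,x^k.$$

Since $m\ge k/2$, we have $y^k\le v$ and $x^{k-2}y^2\le(rx^k)^{1-2/k}v^{2/k}$. Hence $2Cx^{k-2}y^2\le C'rx^k+v$, and (S.1) follows for $\Gamma\ge2^{k+1}C'$.

*Case $r>1$.* The first term of (S.1) is at most $Cpx^k+2pv$. By convexity, $|x'|^\nu\le(1+p)|x|^\nu+8p|y|^\nu$. The function $(u,T)\mapsto u^m/T^{m-1}$ is convex and homogeneous of degree one, hence subadditive. Since $1+\Gamma pr\ge(1+\Gamma p/2)+\Gamma pr/2$, for large $\Gamma$ we get

$$\varphi(x',1+\Gamma pr)\le\frac{(1+p)^m}{(1+\Gamma p/2)^{m-1}}x^k+8p\Big(\frac{16}\Gamma\Big)^{m-1}v\le(1-Cp)x^k+pv.$$

This proves (S.1).

Now let $R$ be the set read so far. For $F$ disjoint from $R$, define

$$X(F)=\sum_{H\subseteq R}c(H\cup F)\xi_H,\qquad T(F)=\sum_{H\subseteq R}b(H\cup F)w_H,$$

and let $\Psi=\sum_F(4p)^{|F|}\varphi(X(F),T(F))$. Note that $T(F)=0$ implies $X(F)=0$.

For $F\not\ni e$, reading $e$ replaces $X(F)$ by $X(F)+\xi_eX(F\cup e)$ and $T(F)$ by $T(F)+w_eT(F\cup e)$. By (S.1), $\Psi$ is a supermartingale, whichever $e$ is chosen. Its initial value is the right side of the lemma. Its final value is at least its $F=\emptyset$ term. ∎

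### S.2 CLUSTER SIZES IN PERCOLATION

**Lemma S.2.** *Keep the edges of a finite graph independently with probabilities $g_e<1$. For a node set $V$, let $\chi^*$ be the sum of $\prod_{e\in P}g_e$ over paths $P$ with both ends in $V$. If $0\le2\lambda\chi^*<1$, then the resulting clusters $\mathcal C$ satisfy*

$$\mathbb E\exp\Big(\lambda\sum_{\mathcal C}|\mathcal C\cap V|^2\Big)\le(1-2\lambda\chi^*)^{-1/2}.$$

*Proof.* Take the zero-field ferromagnetic Ising model with $\tanh J_e=g_e$, and let $\Sigma=\sum_{v\in V}\sigma_v$. We use three classical facts.

- The spins can be sampled by giving independent uniform signs to the clusters of the associated random-cluster model. In that model each edge is open with conditional probability at least $\tanh J_e$, so it dominates our percolation (Grimmett (2006), Chapters 1 and 3).
- $\mathbb Ee^{h\Sigma}\le\exp(h^2\mathbb E\Sigma^2/2)$ for all real $h$ (Newman (1975)).
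- $\mathbb E\sigma_u\sigma_v$ is at most the sum of $\prod_{e\in P}\tanh J_e$ over paths from $u$ to $v$ (Fisher (1967)).

By the first fact and Jensen's inequality over the signs, the left side of the lemma is at most $\mathbb Ee^{\lambda\Sigma^2}$. The other two give $\mathbb Ee^{h\Sigma}\le e^{h^2\chi^*/2}$. Average this over $h\sim\mathcal N(0,2\lambda)$. ∎

### S.3 PATHS IN THE OBSERVED GRAPH

Fix a deterministic algorithm making at most $Q=N^\beta$ queries. A query at $u$ reads the unread pairs $\{u,v\}$ one at a time. A node is *seen* once it is queried or lies on a revealed edge. Let $V$ be the final set of seen nodes, and $\mathcal G$ the graph of revealed edges on $V$.

If the query at $u$ reveals an edge to an unseen node $v$, call $u$ the parent of $v$. These edges form a forest. The remaining edges of $\mathcal G$ are called *extra*.

**Lemma S.3.** *Fix $s\in(0,1]$ and $\eta>0$. Suppose $\beta(2-s)<1$ and $0\le g\le d^{-s/2-3\eta}$. Under $\mathbb P_0$, w.h.p.,*

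$$\chi:=\sum_{\text{paths }P\text{ in }\mathcal G}g^{|P|}\le N^{\beta(2-s)+o(1)}.$$

*Proof. Step 1: balls.* Sphere sizes around a node are dominated by the generations $Z_a$ of a branching process with Binomial$(N,p)$ offspring. For $0\le u\le1$,

$$\mathbb E\big[e^{uZ_i/d^i}\mid Z_{i-1}\big]\le e^{u(1+d^{-i})Z_{i-1}/d^{i-1}}.$$

Hence $\mathbb Ee^{cZ_a/d^a}\le e$ with $c=\prod_{i\ge1}(1+d_0^{-i})^{-1}>0$. By a union bound, w.h.p. every ball of every radius $a$ has at most $\Lambda d^a$ nodes.

On this event $|V|\le Q':=\Lambda dQ$, and each node has at most $n(a):=\min\{\Lambda d^a,Q'\}$ descendants at depth $a$. Put $V_0=\Lambda Q'^{\,2-s}=N^{\beta(2-s)+o(1)}$. Then

$$Q'n(a)\le V_0d^{sa}\le d^{sa}/p.$$

*Step 2: extra edges below a node.* Fix $x$ and $a$. Consider the steps that read a pair of already seen nodes, one of which is a depth-$a$ descendant of $x$. Such a step is recognizable before the pair is read. On the event of Step 1 there are at most $d^{sa}/p$ such steps.

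The number of edges among the first $d^{sa}/p$ such steps is dominated by a binomial of mean at most $d^{sa}$. It exceeds $\Lambda d^{sa}/2$ with probability at most $e^{2-\Lambda/2}$. So w.h.p., for all $x$ and $a$, there are at most $\Lambda d^{sa}$ ways to descend $a$ steps from $x$ and then cross an extra edge.

*Step 3: counting paths.* Let $n_{\ell,j}$ count the paths of length $\ell$ with $j$ extra edges. Such a path has $j+1$ forest segments, and segment $i$ climbs $a_i$ steps and then descends $b_i$ steps.

For a given pattern $(a_i,b_i)_{i=0}^j$, Steps 1 and 2 allow at most

$$Q'\,n(b_j)\prod_{i<j}\Lambda d^{sb_i}\le V_0\Lambda^jd^{s\sum_ib_i}$$

paths. Reversing the path gives the same bound with $\sum_ia_i$, and one of the two sums is at most $\ell/2$. With $\rho=d_0^{-\eta}$, the number of patterns is at most $\rho^{-\ell}(1-\rho)^{-2j-2}$. Therefore

$$n_{\ell,j}\le V_0(C\Lambda)^{j+1}d^{(s/2+\eta)\ell}.\tag{S.2}$$

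*Step 4: extra edges are rare along a path.* Describe a path by the positions of the $j+1$ top nodes of its segments, the names of its other $\ell-j$ nodes, and one record for each top node:

- If it has no parent, record the index of the query made at it ($Q$ choices).
- Otherwise, record its name and the index of the query made at its parent ($NQ$ choices).

The parent edge of a top node is not on the path. A description thus requires $\ell$ distinct pairs to be edges, plus one more for each top node with a parent. Each required pair is identified by the description and the past before it is read, because no edge at a parentless node is revealed before its query. Each requirement therefore costs a factor $p$. With $\delta=2dQ/N$,

$$\mathbb E_0n_{\ell,j}\le2^{\ell+1}N^{\ell-j}p^\ell(Q+NQp)^{j+1}\le2^{\ell+1}Nd^\ell\delta^{j+1}.$$

Summing over $\ell$ and $j\le\ell$ shows that w.h.p. $n_{\ell,j}=0$ whenever $\delta^{-(j+1)}>N^2(8d)^\ell$.

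Since $\beta<1$, we have $C\Lambda=\delta^{-o(1)}$. All remaining $(\ell,j)$ therefore satisfy $(C\Lambda)^{j+1}\le N^{o(1)}d^{\eta\ell}$. By (S.2), $\chi\le V_0N^{o(1)}\sum_\ell(\ell+1)d^{-\eta\ell}$. ∎

### S.4 PROOF OF THEOREM 3.1(ii)

It suffices to treat an arbitrary sequence of deterministic algorithms, with $\beta\ge0$. We work under $\mathbb P_0$. Take $\nu$ from Table 3.1. By (3.3), we can fix $0<s<\min\{1,2\nu(1-\gamma)\}$ and $\varepsilon\in(0,1)$ such that

$$\beta(2-s)+(1+\varepsilon)(\nu\kappa+2\varepsilon)<1.\tag{S.3}$$

Set $\eta=(\nu(1-\gamma)-s/2)/4$, $g=\theta^\nu d^\eta=d^{-s/2-3\eta}$ and $q=N^{\nu\kappa+2\varepsilon}$.

*Step 1: the likelihood ratio.* The likelihood ratio of the whole network is $\mathbb E_z\prod_{u<v}(1+\theta\Delta(z_u,z_v)\xi_{uv})$. Averaging over the unread pairs gives that of the transcript:

$$L=\sum_{H\subseteq\mathcal R}c(H)\xi_H,\qquad c(H)=\theta^{|H|}\,\mathbb E_z\prod_{uv\in H}\Delta(z_u,z_v).$$

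If $H$ has a leaf, then $c(H)=0$. Otherwise suppress its nodes of degree two, turning each cycle component into a loop. The expectation is unchanged because $\Delta$ is a projection, and at most $3\operatorname{cyc}(H)$ edges remain.

Expand each remaining factor as $\mathbf 1\{a=b\}/\pi_a-1$. Up to sign, each resulting term is a product of sums $\sum_a\pi_a^{1-\operatorname{cyc}(J)}$ over the components $J$ of a subgraph. Hence

$$|c(H)|\le\theta^{|H|}(8C_0K)^{\operatorname{cyc}(H)}.\tag{S.4}$$

The same suppression, applied to the 2-core, shows that any graph $\omega$ has at most $8^{\operatorname{cyc}(\omega)}$ leafless subgraphs.

*Step 2: removing adaptivity.* Let $b(H)=g^{|H|}(q/8)^{\operatorname{cyc}(H)}$ for nonempty leafless $H$, and $b(H)=0$ otherwise. By (S.4), for $H\neq\emptyset$ and large $N$,

$$|c(H)|^\nu\le b(H)\,d^{-\eta|H|}N^{-\varepsilon\operatorname{cyc}(H)}.$$

Fix an even $k\ge4$ so large that $m=k/\nu$ satisfies $N^{\varepsilon m}\ge q$ and $d^{\eta m}\ge64d$. Then $\varphi(c(H),b(H))\le(64d)^{-|H|}$.

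The number of leafless graphs with $h$ edges is at most $\sum_{v\le h}\binom Nv\binom{\binom v2}{h}\le(8N)^h$. Lemma S.1, applied to $L-1$, gives

$$\mathbb E_0\,\varphi(L-1,T)\le\sum_{h\ge1}(8N)^h(16N)^{-h}=1,\qquad T=\sum_{H\subseteq\mathcal R}b(H)w_H.$$

It now suffices to show that $T\to0$ in probability. Indeed, then $L\to1$ in probability, and the total variation distance $\mathbb E_0(1-L)_+$ tends to zero.

Form $\omega\subseteq\mathcal R$ by independently keeping each revealed edge with probability $g$ and each read non-edge with probability $\Gamma p$. Let $\mathbb E_\omega$ denote expectation given the transcript. By the last sentence of Step 1,

$$1+T\le\mathbb E_\omega\,q^{\operatorname{cyc}(\omega)}.\tag{S.5}$$

This comparison is in the spirit of the information-percolation bounds of Abbe & Boix-Adserà (2020) and Polyanskiy & Wu (2020), which concern a fixed observation graph.

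*Step 3: removing the cycle weight.* Generate $\omega$ while the pairs are read. Given the past, each pair enters $\omega$ with probability at most $(\Gamma+1)p$. Let $Z$ count the pairs whose ends are already connected in $\omega$ when they are read. Exactly $\operatorname{cyc}(\omega)$ of these enter $\omega$. With $\lambda=2q^{1+\varepsilon}(\Gamma+1)p$, the process

$$(2q^{1+\varepsilon})^{\operatorname{cyc}(\omega)}e^{-\lambda Z}$$

is therefore a supermartingale started at 1. By (S.3), $\lambda Q\to0$.

For a final cluster $\mathcal C$ of $\omega$, let $x_{\mathcal C}$, $y_{\mathcal C}$ and $l_{\mathcal C}$ count its queried nodes, its seen nodes and its unseen nodes of degree one. Unseen nodes are adjacent only to queried nodes. Counting edges shows that $\mathcal C$ has at most $y_{\mathcal C}+\operatorname{cyc}(\mathcal C)$ unseen nodes of degree two or more. Thus

$$Z\le\sum_{\mathcal C}x_{\mathcal C}|\mathcal C|\le Z'+Q\operatorname{cyc}(\omega),\qquad Z':=\sum_{\mathcal C}\big(2y_{\mathcal C}^2+x_{\mathcal C}l_{\mathcal C}\big),$$

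where $|\mathcal C|$ counts nodes. Since $e^{\lambda Q}\le2$, the variable $W=\mathbb E_\omega[q^{(1+\varepsilon)\operatorname{cyc}(\omega)}e^{-\lambda Z'}]$ has $\mathbb E_0W\le1$. With $\lambda'=\lambda/\varepsilon$, Hölder's inequality gives

$$\mathbb E_\omega\,q^{\operatorname{cyc}(\omega)}\le W^{1/(1+\varepsilon)}\big(\mathbb E_\omega e^{\lambda'Z'}\big)^{\varepsilon/(1+\varepsilon)}.\tag{S.6}$$

*Step 4: the exponential moment.* Condition on the set of unseen nodes of degree at most one, and on all edges of $\omega$ not touching them. This fixes every $x_{\mathcal C}$ and $y_{\mathcal C}$. These nodes then attach independently, each to any given queried node with probability at most $\Gamma p$. Since $\lambda'x_{\mathcal C}\le1$,

$$\mathbb E_\omega e^{\lambda'Z'}\le\mathbb E_\omega\exp\Big((2+2\Gamma d)\lambda'\sum_{\mathcal C}y_{\mathcal C}^2\Big).$$

We apply Lemma S.2 to the graph of read pairs. A path in this graph with both ends in $V$ consists of paths of $\mathcal G$, joined either by one non-edge or by two non-edges through an unseen node. By Lemma S.3, w.h.p.,

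$$\chi^*\le\sum_{i\ge1}\chi^i\big(\Gamma p+N\Gamma^2p^2\big)^{i-1}\le2\chi\le N^{\beta(2-s)+o(1)}.$$

Condition (S.3) now gives $(2+2\Gamma d)\lambda'\chi^*\to0$. Hence $\mathbb E_\omega e^{\lambda'Z'}\to1$ in probability.

In particular $\lambda\mathbb E_\omega Z'\to0$ in probability, so $W\ge1-o(1)$ w.h.p. by Jensen's inequality. Together with $W\ge0$ and $\mathbb E_0W\le1$, this forces $W\to1$ in probability. By (S.5) and (S.6), $T\to0$ in probability. ∎

### S.5 MOMENTS OF THE RING STATISTIC

**Lemma S.4.** *Suppose $d^j\le2N/K$ and $Md^j\le2N$. Under $\mathbb P_1$, with $S_j$ and $D_j$ as in (3.1),*

$$\mathbb E\bar Y_{j,M}(p)=\big(1+O(j^2/N)\big)S_j,\qquad \operatorname{Var}\bar Y_{j,M}(p)\lesssim\frac{D_j+S_j+S_j^2}M.$$

*Proof.* Let $\ell=2j+1=O(\log N)$. Given the labels at its ends, a fixed path of length $a$ is present with probability $p^a(1+\theta^a\Delta)$. If one of its edges is centered, the expected product is $p^a\theta^a\Delta$ instead. So each ring's term has mean $p^\ell\theta^\ell(K-1)$, which gives the first claim.

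Put $G(a)=(d^a+C_0K\mu^a)/N$ and $G=G(\ell)\lesssim D_j+S_j$. We use the elementary bounds

$$G(a)G(a')\le\frac{3C_0K}NG(a+a'),\qquad G(a)\le G+1\ \ (a\le\ell),\qquad G(a)\le4C_0\ \ (a\le j).$$

The expected absolute values of the terms of $Y_j(1;p)$ sum to at most $2G$.

Fix a ring at node 1. A second ring that meets it splits into runs of shared edges and $r\ge0$ *excursions*. An excursion has its ends on the first ring, and has no edge or interior node on it. There are at most $(2\ell^3)^{r+1}$ choices of the positions, lengths and ends of these pieces.

Condition on the labels and edges of the first ring, and bound the second ring's factors on shared edges by 1. An excursion of length $a$, summed over its interior nodes, contributes at most $G(a)$ in expected absolute value, or $2G(a)$ if it contains the closing edge. Therefore pairs with $r=0$ contribute $\lesssim G$, and pairs with a given $r\ge1$ contribute at most

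$$4G(G+1)(2\ell^3)^{r+1}(3C_0K/N)^{r-1}.\tag{S.7}$$

This counts second rings at all possible nodes. Disjoint rings are independent and all means are nonnegative, so symmetry gives

$$\operatorname{Cov}\big(Y_j(1;p),Y_j(2;p)\big)\lesssim G(G+1)/N.$$

For $\mathbb EY_j(1;p)^2$, both rings are at node 1. By (S.7), the terms with $r\ge2$ contribute $\lesssim G(G+1)K/N$. If $r=1$, the rings share a path of some length $h\ge0$ containing node 1, and each has its own path of length $a=\ell-h$. There are two cases.

- The shared path contains the closing edges. Then $a\le j$, and the contribution is $\lesssim G\max_{a\le j}G(a)\lesssim G$.
- Each ring's closing edge is on its own path. Given the end labels, each of these two paths has mean $p^a\theta^a\Delta$. We have $\mathbb E\Delta^2\le K$ and $\mathbb E\Delta^3\le C_0K^2$, and for $h=0$ we use $\mathbb E\Delta(z,z)^2\le C_0K^2$. So each of the $O(\ell^2)$ shapes contributes at most
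$$N^{-2}\big(Kd^h\mu^{2(\ell-h)}+C_0K^2\mu^{2\ell-h}\big).$$
Both summands are monotone in $h$. Evaluating at $h=0$ and $h=\ell$ bounds them by $O(S_j^2+G)$.

Altogether,

$$M\operatorname{Var}\bar Y_{j,M}(p)\lesssim G+S_j^2+G(G+1)(K+M)/N.$$

The hypotheses give $D_j(K+M)/N\lesssim1$, and the variance bound follows. ∎

### S.6 PROOF OF THEOREM 3.1(i)

*A good event.* Consider the rounds with $Q\le\Lambda^2N/K$. Edge indicators are pairwise independent under $\mathbb P_1$. By Chebyshev's inequality, w.h.p. $|\hat d-d|\lesssim Q^{-1/2}$ in all these rounds. Hence $\hat d^{\,i}=(1+o(1))d^i$ for $i=O(\log N)$. Every examined pair $(j,M)$ then satisfies

$$M\ge\Lambda^2/2,\qquad Md^{j+1}\le2Q,\qquad d^{j+1}\le2N/K.$$

So Lemma S.4 applies at depths $j$ and $j+1$. Only $O(\log^3N)$ triples $(Q,j,M)$ satisfy these constraints. The following consequences of Markov's and Chebyshev's inequalities therefore hold w.h.p. for all of them at once.

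The expected number of paths of length $i$ with a given node in a given position is at most $d^i$. Hence each round uses $\lesssim Q$ queries. For the same reason, replacing $p$ by $\hat d/N$ changes $\bar Y_{j,M}$ by $\lesssim Q^{-1/2}d^{2j}/N\lesssim\sqrt{D_j/M}$.

Put $\tau=1/M+\sqrt{D_j/M}$. Since $S_{j+1}=\mu^2S_j$ and $D_{j+1}=d^2D_j$, Lemma S.4 gives

$$|y-S_j|+|y'-S_{j+1}|\lesssim\tau+\sqrt{S_j\tau}+S_j/\Lambda\lesssim\Lambda^{1/2}\tau+\Lambda^{-1/2}S_j.\tag{S.8}$$

*Accuracy.* If the procedure returns in one of these rounds, then $y\ge\Lambda\tau/2$. By (S.8) and $\mu^{-2}\lesssim1$, both $y/S_j$ and $y'/S_{j+1}$ differ from 1 by $\lesssim\Lambda^{-1/2}$. Since $j=O(\log N)$,

$$\hat K-1=(1+o(1))\,NS_j\,\mu^{-(2j+1)}=(1+o(1))(K-1).$$

*Stopping.* By (S.8), the stopping test passes whenever $S_j\ge2\Lambda\tau$. For $j=1$ we have $\tau\lesssim1/Q$ and $K/N\lesssim S_1$. So the procedure returns no later than the last round with $Q\le\Lambda^2N/K$.

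Now fix $\varepsilon>0$, and suppose the procedure reaches a round with $Q\ge N^{\alpha+\varepsilon}$. Take $t$ from Table 3.1 and $j=\max\{1,\lfloor t\log_dN\rfloor\}$. This depth is eligible because $t\le\alpha$. By (3.2),

$$MS_j\ge N^{\alpha+\varepsilon-1+\kappa+(2\gamma-1)t-o(1)}\ge N^{\varepsilon-o(1)},$$

$$MS_j^2/D_j\ge N^{\alpha+\varepsilon-1+2\kappa+(4\gamma-3)t-o(1)}\ge N^{\varepsilon-o(1)}.$$

Thus $S_j\ge2\Lambda\tau$, and the procedure returns in this round. For every $\varepsilon>0$, it therefore makes $\lesssim N^{\alpha+\varepsilon}$ queries w.h.p. ∎
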